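# Lower Bounds for Learning in Adapted Fourier Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Boneh extended the Kushilevitz–Mansour (KM) algorithm to Fourier bases of nilpotent groups, with the representations written as monomial matrices. We ask whether his results extend to the bases adapted to a chain of subgroups, which are standard in fast Fourier transforms.

Both algorithms see the target only through averages over pairs of correlated, uniformly distributed points. We construct groups of order $2^n$ with a basis adapted to a composition series in which every method of this kind fails. Learning boolean functions of $L_1$-norm at most 2 requires exponentially many averages or exponential precision, even with $n/125$ points per average. The linear number of points is optimal. For another family of groups we rule out all classical polynomial time learners, assuming that the shifted Legendre symbol is unpredictable.

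We also give an adapted basis in which pairs do suffice, and which yields an exponential saving in norm over every monomial basis of every group. In contrast, monomial bases of non-nilpotent groups save at most a polynomial over nilpotent groups, for approximation in mean square.

# 1 Introduction

Many algorithms for learning under the uniform distribution work by locating the large Fourier coefficients of the target. Kushilevitz and Mansour [14], building on Goldreich and Levin [10], do this with membership queries on the boolean cube. Their running time is polynomial in the sum of the absolute values of the coefficients. Boneh [6] replaced the parity functions by the matrix entries of the irreducible representations of a group $G$. He proved the corresponding theorem for powers of a fixed $p$-group and sketched it for nilpotent groups. In this paper we study how much further the method can go. We begin with a model that contains both algorithms. Boolean functions take the values $\pm1$, and error is measured under the uniform distribution.

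**Definition 1.1** *A $k$-point average on a finite set $G$ consists of a distribution $D$ on $G^k$, each of whose $k$ coordinates is uniform on $G$, and a test $\phi:G^k\times\{\pm1\}^k\to[-1,1]$. Its value at a boolean function $f$ is*

$$\mathop{\mathrm E}_{g\sim D}\ \phi\big(g,f(g_1),\dots,f(g_k)\big).$$

*An algorithm learns from $k$-point averages with tolerance $\tau$ if its only access to $f$ is to request such values, and it succeeds whenever the answers are accurate to within $\tau$.*

The points may be correlated in any way, the requests may be adaptive, and computation is unrestricted. A test may also use auxiliary randomness, since we can replace it by its conditional expectation given the points. The algorithms of [14] and [6] use $k=2$ and inverse polynomial tolerance.

To explain our results we recall the setting of [6]. Write each irreducible representation $\rho$ of $G$ as unitary matrices, and let $d_\rho$ be its degree. The functions $\sqrt{d_\rho}\,\rho_{i,j}$ form an orthonormal basis $B$ for the inner product $(f,g)=\mathrm E[f\bar g]$. We call $B$ a *Fourier basis* and put

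$$L_B(f)=\sum_{b\in B}|(f,b)|.$$

This norm depends on the matrices as well as on the group. Boneh chooses *monomial* matrices, which have one nonzero entry in each row and column. A boolean function then has no large coefficient at a representation of large degree, and his analysis relies on this.

Most groups have no monomial basis. The usual substitute is a basis *adapted* to a chain of subgroups, also called a Gelfand–Tsetlin basis [15]. For a 2-group, every composition series determines such a basis. If the series is principal, meaning that all its members are normal in $G$, the basis is monomial [2]. So the nearest extension of [6] keeps the same groups and allows any composition series.

Our main result, Theorem 4.1, is that the method fails already there. In one such basis, $\Theta(n)$ points per average are necessary and sufficient to learn the functions of norm at most 2 to error $1/5$, using polynomially many averages of inverse polynomial tolerance. Theorem 4.2 treats a longer step away from [6], to a non-nilpotent metabelian group. There we get a conditional lower bound for all classical polynomial time algorithms. Section 5 shows what is at stake: some adapted bases give exponential improvements, while further monomial bases do not.

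The closest earlier work is the following. Large coefficients can be found over all finite Abelian groups [1]. Sanders [19] studied boolean functions on non-Abelian groups using the Fourier algebra norm. That norm does not depend on a basis, and it charges $\sqrt{d_\rho}$ for a function to which $L_B$ charges 1. Definition 1.1 extends the statistical queries of Kearns [13]. Statistical versions of membership query algorithms were studied in [12], and queries on $k$ independent examples in [4, 9]. Our variance argument follows the pattern of [3], but it must handle correlated points. Hidden shifts of bent functions [18] and of the Legendre symbol [7] are familiar from quantum algorithms, as is the effect of the basis on Fourier sampling over affine groups [16]. We know of no earlier lower bound for learning in terms of $L_B$ in adapted bases.

## 2 Learning functions using averages

In this section $B$ is any orthonormal basis on a set of size at most $2^n$. A *$\beta$-list* for $f$ is a subset of $B$ that contains every $b$ with $|(f,b)|\ge\beta$. The first lemma is the reduction of [14, 6], stated for basis functions that may be unbounded.

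**Lemma 2.1** *Let $f$ be boolean with $L_B(f)\le L$, and let $S$ be an $\epsilon/(2L)$-list for $f$. Then $2|S|$ one-point averages of tolerance $\epsilon/(16|S|)$ give a hypothesis with error at most $\epsilon$.*

**Proof** The squared absolute values of the coefficients outside $S$ sum to at most $\epsilon/2$. Put $\eta=\sqrt{\epsilon/(2|S|)}$ and $M=2/\eta$. For $b\in S$, let $b'$ equal $b$ where $|b|\le M$ and 0 elsewhere. Since $\|b\|=1$, we have $|(f,b-b')|\le1/M$. Request the real and imaginary parts of $(f,b')/M$. This gives an estimate $c_b$ within $\eta$ of $(f,b)$. Hence $g=\sum_{b\in S}c_bb$ satisfies $\|f-g\|^2\le\epsilon$. The sign of the real part of $g$ differs from $f$ only where $|f-g|\ge1$. □

With linearly many points, a list can be found in any basis, though not necessarily by an efficient computation.

**Lemma 2.2** *For boolean $f$, a $\beta$-list of size at most $4/\beta^2$ can be found from $O(n/\beta^2)$ averages of tolerance $1/4$, each on $O(n/\beta^2)$ points.*

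**Proof** Each $f\bar b$ has second moment 1. Apply the median of means to real and imaginary parts. With probability $9/10$, a sample of $O(n/\beta^2)$ independent points then estimates all coefficients to within $\beta/4$.

For $S\subseteq B$, use the indicator that some estimate in $S$ has absolute value at least $3\beta/4$. Its average is at least $9/10$ if $S$ has a coefficient of size at least $\beta$. It is at most $1/10$ if $S$ has none of size at least $\beta/2$. Repeatedly split $B$ in halves, keeping the parts whose answer exceeds $1/2$. By Parseval's identity at most $4/\beta^2$ parts survive at each of the $n$ levels. □

## 3 Group Representations

We first record the properties of monomial bases that we need. For a real function $f$ on a group, define its autocorrelation by $A_f(h)=\mathrm E_g[f(g)f(gh)]$. Part 1 below is Lemma 3.1 of [6].

**Lemma 3.1** *Let $B$ be a monomial Fourier basis of a finite group $G$. Let $f$ be boolean, and let $c$ be a coefficient of $f$ at a representation of degree $d$.*

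1. *$|c|^2\le1/d$.*
2. *$|c|^6\le\|A_f\|^2$.*
3. *With probability $1-\delta$, a $\beta$-list for $f$ can be found from two-point averages. The size of the list, the number of averages and the inverse tolerance are polynomial in $\log|G|$, $1/\beta$ and $\log(1/\delta)$.*

**Proof** Every entry has absolute value 0 or 1. Thus $\mathrm E|\rho_{i,j}|=\mathrm E|\rho_{i,j}|^2=1/d$, which gives part 1.

Let $M=\mathrm E_g[f(g)\rho(g)]$. Then $|c|=\sqrt d\,|M_{i,j}|$ for some $i,j$, and $M^*M=\mathrm E_h[A_f(h)\rho(h)]$. By Cauchy–Schwarz,

$$|c|^2/d\le(M^*M)_{j,j}\le\|A_f\|/\sqrt d.$$

So $|c|^4\le d\|A_f\|^2$, and part 2 follows from part 1.

For part 3 only degrees $d\le\beta^{-2}$ matter. The total squared weight of $f$ at $\rho$ is

$$d\operatorname{Tr}(M^*M)=\mathop{\mathrm E}_h\big[d\,A_f(h)\operatorname{Tr}\rho(h)\big].$$

The expression in brackets has absolute value at most $\beta^{-4}$, and each $A_f(h)$ is a two-point average. Request it with tolerance $\beta^6/8$ at $O(\beta^{-12}\log(|G|/\delta))$ random elements $h$. By Hoeffding's inequality and a union bound, this estimates all the relevant weights to within $\beta^2/4$. At most $2/\beta^2$ representations have estimated weight at least $3\beta^2/4$. List all their entries. □

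**Definition 3.1** *A Fourier basis is adapted to a chain $\{1\}=G_0<G_1<\dots<G_t=G$ if, for every $\rho$ and $j$, the restriction of $\rho$ to $G_j$ is block diagonal with irreducible blocks.*

Such a basis is obtained by decomposing each representation successively down the chain. An Abelian member of the chain acts by diagonal matrices. In a composition series of a 2-group every step has index 2, so each successive restriction has no repeated constituent. The adapted basis is then unique up to order and scalars of absolute value 1, and the series determines $L_B$. Every subgroup of a 2-group belongs to some composition series.

Our two families of 2-groups come from one construction. Let $F$ be the field of order $q=2^m$, let $\operatorname{tr}:F\to\mathbb F_2$ be the trace, and put $\psi(x)=(-1)^{\operatorname{tr}x}$. Let $U$ be the additive group $F^2$, with the pairing $\langle x,y\rangle=\operatorname{tr}(x_1y_1+x_2y_2)$. Degrees of functions on $U$ are taken over $\mathbb F_2$.

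Let $V$ be a linear space of functions $U\to\mathbb F_2$ that is closed under translation and contains the affine functions. Define $G(V)$ to be the set $V\times U$ with the product

$$(v,u)(v',u')=\big(v+v'(\cdot+u),\ u+u'\big).$$

We identify $U$ with the subgroup $\{0\}\times U$. The group acts unitarily on functions $\varphi:U\to\mathbb C$ by

$$\big(\pi(v,u)\varphi\big)(y)=(-1)^{v(y)}\varphi(y+u).$$

**Lemma 3.2** *Let $R:V\to V$ be a linear map that commutes with translations and fixes every affine function. Let $\lambda$ be a representation of $G(V)$ of degree 1 that is trivial on $U$. Then $\rho(v,u)=\lambda(v,u)\pi(Rv,u)$ is an irreducible representation of degree $q^2$. In any Fourier basis in which $U$ is diagonal, its basis functions are*

$$\lambda(v,u)\,(-1)^{\langle j,u\rangle}\ q\mathop{\mathrm E}_{y\in U}(-1)^{(Rv)(y)+\langle i+j,\,y\rangle}\qquad(i,j\in U),$$

*up to scalars of absolute value 1.*

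**Proof** The map $(v,u)\mapsto(Rv,u)$ is a homomorphism, so $\rho$ is a representation. An operator commuting with $\rho$ commutes with multiplication by every parity function, so it is a multiplication operator. It also commutes with translations, so it is a scalar. Hence $\rho$ is irreducible.

The restriction to $U$ is the regular representation. Its only eigenvectors are the multiples of the parities $\chi_j(y)=(-1)^{\langle j,y\rangle}$. The displayed function is $q\,(\rho(v,u)\chi_j,\chi_i)$. □

## 4 Lower Bounds

### 4.1 Composition Series of 2-Groups

**Theorem 4.1** *Let $m$ be odd and sufficiently large, and let $n=6m+2$. There are an explicit group $G$ of order $2^n$, an Abelian subgroup $U$, and boolean functions $f_s$ ($s\in F$) computable in time polynomial in $n$, with the following properties.*

1. *$L_B(f_s)\le2$ in every Fourier basis $B$ in which $U$ is diagonal. This includes the basis adapted to any composition series through $U$.*
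2. *Let $k\le n/125$. Suppose that an algorithm learns every $f_s$ to error at most $1/5$, with probability at least $2/3$, from $Q$ averages on $k$ points with tolerance $\tau$. Then $Q/\tau^2\ge2^{n/25}$.*

We comment on the statement before proving it. By Lemmas 2.1 and 2.2, all boolean functions of norm at most 2 can be learned to error $1/5$ with $k=O(n)$, $Q=O(n)$ and constant $\tau$. So the range of $k$ is optimal up to a constant factor. By Lemma 3.1, two points suffice for the functions of small norm in a monomial basis of the very same group.

The theorem is a bound on the model of Definition 1.1. The formula in Lemma 4.1 shows that the functions $f_s$ themselves can be identified with $m$ unrestricted membership queries.

We now describe the group. Since $m$ is odd, cubing permutes $F$, and we write $x^{1/3}$ for the inverse map. Let

$$P(y)=\operatorname{tr}(y_1y_2^3),\qquad D_aP(y)=P(y+a)+P(y).$$

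Thus $P$ is a cubic bent function of Maiorana–McFarland type. Let $V$ consist of all functions

$$v=eP+D_aP+(\text{an affine function}),\qquad e\in\mathbb F_2,\ a\in U.$$

Modulo affine functions, the map $a\mapsto D_aP$ is additive, because second derivatives of $P$ are affine. It is also injective. Indeed, modulo affine functions,

$$D_aP(y)\equiv\operatorname{tr}\big(a_1y_2^3+y_1(a_2y_2^2+a_2^2y_2)\big).$$

If this is affine, then $a_2y_2^2+a_2^2y_2$ vanishes on $F$, so $a_2=0$. Next, the bilinear form associated with $\operatorname{tr}(a_1w^3)$ is $\operatorname{tr}((a_1^2w^4+a_1w)w'^2)$. Since $q>4$, it vanishes identically only if $a_1=0$.

It follows that $V$ is a linear space and that $(e,a)$ are linear coordinates on $V$ modulo the affine functions. Translation by $u$ preserves $V$ and sends $(e,a)$ to $(e,a+eu)$. We take $G=G(V)$, whose order is $4q^4\cdot q^2=2^n$.

When $e=1$ there is a unique expression

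$$v(y)=P(y+a)+\langle x,y+a\rangle+z,\qquad x\in U,\ z\in\mathbb F_2.$$

We call $x_1$ the *position* of the group element $(v,u)$. Elements with $e=0$ have no position.

The proof of Theorem 4.1 uses two lemmas. The first shows that an automorphism of $G$ fixing $U$ can shift the position by any amount.

**Lemma 4.1** *For $s\in F$ define*

$$f_s(v,u)=\begin{cases}(-1)^z\,\psi\big(x_2\,(x_1+s)^{1/3}\big)&\text{if }e=1,\\ 1&\text{if }e=0.\end{cases}$$

*Then $L_B(f_s)\le2$ in every Fourier basis in which $U$ is diagonal.*

**Proof** Put $\sigma=(s,0)\in U$, and define a linear map $R$ on $V$ by

$$(Rv)(y)=v(y)+e\langle\sigma,y\rangle+\langle\sigma,a\rangle.$$

It fixes the affine functions. It also commutes with translation by $u$, since either order of the two operations gives

$$v(y+u)+e\langle\sigma,y\rangle+\langle\sigma,a+eu\rangle.$$

Let $\lambda=(-1)^e$, which is a representation of degree 1 that is trivial on $U$. Let

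$$b(v,u)=q\mathop{\mathrm E}_y(-1)^{(Rv)(y)}.$$

By Lemma 3.2 with $i=j=0$, both $b$ and $\lambda b$ are basis functions. When $e=1$ we have $(Rv)(y)=P(y+a)+\langle x+\sigma,y+a\rangle+z$. Therefore

$$b(v,u)=(-1)^z\,q\mathop{\mathrm E}_{y}\ \psi\big(y_1(y_2^3+x_1+s)+x_2y_2\big).$$

Averaging over $y_1$ leaves only $y_2=(x_1+s)^{1/3}$. So $b=f_s$ wherever $e=1$, and

$$f_s=\tfrac12\,(1+\lambda+b-\lambda b).$$

□

The second lemma says that the values of $f_s$ at different positions are nearly independent when $s$ is random. It follows from Weil's bound for curves, as shown in Appendix A.

**Lemma 4.2** *Let $m$ be odd and $r\ge1$. Let $t_1,\dots,t_r\in F$ be distinct, and let $c_1,\dots,c_r\in F$ be nonzero. Then*

$$\Big|\mathop{\mathrm E}_{s\in F}\psi\Big(\sum_{j=1}^rc_j(s+t_j)^{1/3}\Big)\Big|\le\frac{r3^r}{\sqrt q}.$$

**Proof of Theorem 4.1:** Part 1 is Lemma 4.1. For part 2, note that $k\le m/20$. Choose $s$ uniformly from $F$, and fix a $k$-point average $(D,\phi)$. For $g\in G^k$ put

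$$X_g(s)=\phi\big(g,f_s(g_1),\dots,f_s(g_k)\big),\qquad\Phi(s)=\mathop{\mathrm E}_{g\sim D}X_g(s).$$

For two independent tuples $g,g'$ drawn from $D$,

$$\operatorname{Var}_s\Phi=\mathop{\mathrm E}_{g,g'}\operatorname{Cov}_s(X_g,X_{g'}).$$

Points within one tuple may well share a position. However, each point of $g$ is independent of each point of $g'$, and both are uniform. Hence the two tuples have a position in common with probability at most $k^2/q$. In that case we bound the covariance by 1.

Suppose that they have no position in common. Expand the test in its $k$ boolean arguments:

$$X_g(s)=\sum_{S\subseteq\{1,\dots,k\}}\phi_S(g)\,Y_S(s),\qquad Y_S(s)=\prod_{i\in S}f_s(g_i).$$

Parseval's identity and Cauchy–Schwarz give $\sum_S|\phi_S(g)|\le2^{k/2}$. Define $Y'_{S'}$ in the same way for $g'$.

Collect the factors of $Y_S$ that have the same position. Then $Y_S$ is either constant in $s$ or, up to sign, a function of the form in Lemma 4.2 with $r\le k$. The same holds for $Y'_{S'}$. If either is constant, their covariance is zero. Otherwise their product also has that form, with $r\le2k$, because their positions are disjoint. Lemma 4.2 then applies to all three means, and

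$$|\operatorname{Cov}_s(Y_S,Y'_{S'})|\le4k\,9^k/\sqrt q.$$

Summing over $S,S'$ and using $18^k\le q^{0.21}$, we obtain for large $m$

$$\operatorname{Var}_s\Phi\ \le\ \frac{k^2}q+\frac{4k\,18^k}{\sqrt q}\ \le\ q^{-1/4}.$$

Now let the oracle for $f_s$ return the mean $\mathrm E_{s'}\Phi(s')$ whenever this is within $\tau$ of $\Phi(s)$, and the true value otherwise. Fix the random choices of the learner. Consider the run in which every answer is the mean, stopped after $Q$ requests. Its requests and its hypothesis $h$, if it produces one, do not depend on $s$. By Chebyshev's inequality, the real run differs from this run for at most a fraction $Qq^{-1/4}/\tau^2$ of the values of $s$.

On the half of $G$ where $e=1$, the functions $f_s$ are orthonormal, as one sees by averaging over $x_2$. If $h$ has error at most $1/5$ for $f_s$, its correlation with $f_s$ on this half is at least $1/5$. By Bessel's inequality this happens for at most 25 values of $s$. Averaging over the learner's random choices gives

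$$\frac23\le\frac{Q}{\tau^2q^{1/4}}+\frac{25}q.$$

Hence $Q/\tau^2\ge q^{1/4}/2\ge2^{n/25}$ for large $m$. □

### 4.2 Arbitrary Polynomial Time Algorithms

If the chain may have a step of large index, we can exclude all efficient classical learners under a cryptographic assumption. Let $\chi$ be the Legendre symbol modulo an odd prime $p$, with $\chi(0)=0$. The following assumption is a form of the conjecture of van Dam, Hallgren and Ip [7], which goes back to Damgård [8].

**Definition 4.1** *A predictor is given $p$ and an oracle for $y\mapsto\chi(y+s)$, where $s\in\mathbb F_p$ is uniform. It must output a point $y$ that it has not queried, together with $\chi(y+s)$. The Legendre assumption for an infinite set of primes is that no classical randomized predictor running in time polynomial in $\log p$ succeeds with probability $2/3$ for all large $p$ in the set.*

Let $G_p$ be the group of maps $w\mapsto tw+x$ of the plane $\mathbb F_p^2$, where $t\in\mathbb F_p^*$. Its product is $(x,t)(x',t')=(x+tx',tt')$. Let $T=\{(0,t)\}$.

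**Theorem 4.2** *Let $B$ be a Fourier basis adapted to $\{1\}<T<G_p$, where $p$ ranges over a set of primes satisfying the Legendre assumption. No classical algorithm with membership queries learns all boolean $f$ with $L_B(f)\le1+2/\sqrt p$ to error $1/10$, with probability $9/10$, in time polynomial in $\log p$. The hypothesis may be any function that can be evaluated in polynomial time.*

Every boolean function has norm at least 1, so the norm here is asymptotically the smallest possible. The reduction also works relative to any oracle independent of the target. To exclude learners that have an oracle for evaluating $B$, one must make the assumption relative to that oracle.

**Proof** For $s\in\mathbb F_p$ let $\ell_s(x)=x_1+sx_2$. Define a representation on functions $\varphi:\mathbb F_p^*\to\mathbb C$ by

$$\big(\rho_s(x,t)\varphi\big)(w)=e^{2\pi i\,w\ell_s(x)/p}\,\varphi(wt).$$

The translations act on the $p-1$ coordinates by distinct characters, and $T$ permutes the coordinates transitively. So $\rho_s$ is irreducible. Its restriction to $T$ is regular, so the adapted vectors are the multiplicative characters, up to scalars. Thus, up to scalars of absolute value 1, $B$ contains

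$$\sqrt{p-1}\,(\rho_s1,\chi)=\frac{\gamma\,\chi(\ell_s(x))}{\sqrt{p-1}},\qquad\sqrt{p-1}\,(\rho_s1,1)=\frac{p\,\mathbf 1[\ell_s(x)=0]-1}{\sqrt{p-1}}.$$

Here $\gamma$ is the quadratic Gauss sum, so $|\gamma|=\sqrt p$. The function $f_s=\chi(\ell_s)+\mathbf 1[\ell_s=0]$ is boolean, and

$$L_B(f_s)\le\sqrt{\frac{p-1}p}+\frac{\sqrt{p-1}}p+\frac1p\le1+\frac2{\sqrt p}.$$

A predictor can answer membership queries for $f_s$. If $x_2=0$, it knows $\ell_s(x)$. Otherwise $\chi(\ell_s(x))=\chi(x_2)\chi(x_1/x_2+s)$, which takes one oracle call.

The predictor runs the learner to get $h$ and draws a uniform $(x,t)\in G_p$. It outputs $y=x_1/x_2$ and the value $\chi(x_2)h(x,t)$. With probability at least $4/5$ we have $h(x,t)=f_s(x,t)$. The probability that $x_2=0$, or $y=-s$, or $y$ was already queried is at most $\mathrm{poly}(\log p)/p$. This contradicts the assumption. □

## 5 What Other Bases Can Gain

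The lower bounds do not make adapted bases useless. Replacing the cubic $P$ by a space of quadratic forms gives a basis that supports efficient learning and cannot be imitated by any monomial basis.

**Theorem 5.1** *Let $n=5m+1$ and $q=2^m$. There is an explicit group $G$ of order $2^n$, with a basis $B$ adapted to a composition series, such that the following hold.*

1. *Given $L$, every boolean $f$ with $L_B(f)\le L$ can be learned from membership queries to error $\epsilon$, with probability $1-\delta$, in time polynomial in $n$, $L$, $1/\epsilon$ and $\log(1/\delta)$. The queries serve only to estimate averages on at most two points.*
2. *There is a family $\mathcal H$ of boolean functions with $L_B\le3$ that has this property. Let $K$ be any finite group with a monomial Fourier basis, and let $\iota:K\to G$ be any map whose fibres have equal size. For at least half of the $h\in\mathcal H$, every coefficient of $h\circ\iota$ has absolute value at most $(16/q)^{1/6}=O(2^{-n/30})$.*

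The proof is in Appendix B. Taking $\iota$ to be a bijection covers every group operation on the same set, and so every choice of group and embedding permitted in [6]. For each such choice, any function having constant correlation with one of these $h$ must have norm $\Omega(2^{n/30})$.

One might instead keep monomial matrices and move beyond nilpotent groups. Lemma 3.1 shows that pairs of points would still suffice. However, this saves at most a polynomial in the norm.

**Theorem 5.2** *Let $B$ be a monomial Fourier basis of a finite group $G$. There is a nilpotent group $K$ on the same underlying set with the following property. For every boolean $f$ with $L_B(f)\le L$ and every $0<\epsilon<1$, some function $g$ satisfies*

$$\|f-g\|^2\le\epsilon\qquad\text{and}\qquad L_{B'}(g)\le L\,(L/\epsilon)^{10}$$

*in every Fourier basis $B'$ of $K$.*

The proof is in Appendix C. This is a comparison of norms. We make no claim about the cost of converting between the two group structures.

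## 6 Conclusions

A group structure alone does not make the KM method work. For a single 2-group, the number of points needed per average can rise from two to $\Theta(\log|G|)$ when a principal series is replaced by another composition series. Monomial bases avoid this obstruction, but among them nilpotent groups already achieve the best approximate norms, up to a polynomial. Exponential improvements exist among the other adapted bases, though no general algorithm of the KM kind covers them all.

Two questions remain. Is there a composition series of a 2-group whose basis is hard for every polynomial time learner, even one that can evaluate the basis? And how many points per average are needed for Young's orthogonal basis of the symmetric group?

# A Proof of Lemma 4.2

We use Weil's bound in the following form [5]. Let $X$ be a smooth projective geometrically irreducible curve of genus $g$ over $F$. Let $h\in F(X)$ not have the form $w^2+w$ with $w\in\overline F(X)$. Suppose that $h$ has $\nu$ distinct poles over $\overline F$, of total order $\mu$. Then

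$$\Big|\sum_{Z}\psi(h(Z))\Big|\le(2g-2+\nu+\mu)\sqrt q,$$

where $Z$ ranges over the $F$-rational points that are not poles.

Consider the affine curve in the variables $s,y_1,\dots,y_r$ given by

$$y_j^3=s+t_j\qquad(1\le j\le r).$$

The functions $s+t_j$ are independent modulo cubes in $\overline F(s)$, since they have distinct simple zeros. By Kummer theory the curve is geometrically irreducible. Over $\overline F$ it covers the $s$-line with Galois group $\mathbb Z_3^r$. At any point at most one $y_j$ vanishes, so the Jacobian has rank $r$ and the curve is smooth. It is finite over the affine line, so its smooth projective model $X$ adds only points above $s=\infty$.

The cover is ramified exactly above $t_1,\dots,t_r$ and $\infty$. The ramification is tame, so the inertia groups there are cyclic, of order 3. Each of these $r+1$ points therefore has $3^{r-1}$ preimages. The Riemann–Hurwitz formula gives

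$$2g-2=-2\cdot3^r+2(r+1)3^{r-1}=2(r-2)3^{r-1}.$$

Let $h=\sum_jc_jy_j$. Above $\infty$ the function $s$ has poles of order 3, so each $y_j$ has simple poles. Hence all poles of $h$ are simple, and $\nu=\mu\le3^{r-1}$. The functions $1,y_1,\dots,y_r$ are linearly independent, so $h$ is not constant and has at least one pole. Every pole of $w^2+w$ has even order. Thus the bound applies to $h$, and it is at most $2(r-1)3^{r-1}\sqrt q$.

Since cubing permutes $F$, exactly one rational point lies above each $s\in F$. The value of $h$ there is $\sum_jc_j(s+t_j)^{1/3}$. Removing the points above $\infty$ changes the sum by at most $3^{r-1}$. The sum over $s\in F$ therefore has absolute value at most $r3^r\sqrt q$. □

# B Proof of Theorem 5.1

Take $G=G(V)$, where $V$ consists of the functions

$$v(y)=\operatorname{tr}(ty_1y_2)+\langle x,y\rangle+z,\qquad t\in F,\ x\in U,\ z\in\mathbb F_2.$$

Translation by $u$ fixes $t$ and replaces $x$ by $x+t(u_2,u_1)$. We use $(t,x,z,u)$ as coordinates on $G$, whose order is $2q^5$. Let $B$ be adapted to any composition series through $U$.

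**The basis.** There are three kinds of irreducible representations.

The first kind consists of the $q^3$ representations $\psi(ct)(-1)^{\langle j,u\rangle}$ of degree 1, where $c\in F$ and $j\in U$.

For the second kind, take a nonzero $r\in U$ and any $j\in U$. Put $[r,u]=r_1u_2+r_2u_1$, and let $G$ act on functions $\varphi:F\to\mathbb C$ by

$$\varphi(w)\ \longmapsto\ (-1)^{\langle r,x\rangle+\langle j,u\rangle}\,\psi(tw)\,\varphi(w+[r,u]).$$

This is a representation of degree $q$, and it is irreducible by the argument of Lemma 3.2. The affine functions and the kernel of $[r,\cdot]$ act by scalars. These scalars determine $r$ and the restriction of $\langle j,\cdot\rangle$ to that kernel. So we obtain $(q^2-1)q$ inequivalent representations. The eigenvectors of $U$ are the functions $\psi(aw)$, with distinct eigenvalues, and $G$ permutes them up to sign. Hence these representations are monomial in $B$. As in Lemma 3.1, the coefficients of a boolean function at them have size at most $q^{-1/2}$.

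The third kind consists of the $q$ representations $\psi(ct)\pi$ of degree $q^2$. The characters of $V$ that occur in one of them are $v\mapsto\psi(ct)(-1)^{v(y)}$ for $y\in U$. Such a character determines $y$, through the affine functions, and then $c$. So these representations are inequivalent. By Lemma 3.2, with $\kappa=i+j$, their basis functions are

$$b_{\kappa,c,j}=(-1)^{z+\langle j,u\rangle}\,\psi\Big(\frac{(x_1+\kappa_1)(x_2+\kappa_2)}t+ct\Big)\qquad\text{for }t\ne0,$$

and $b_{\kappa,c,j}=(-1)^{z+\langle j,u\rangle}\,q\,\mathbf 1[x=\kappa]$ for $t=0$.

The squares of the degrees sum to $q^3+(q^2-1)q^3+q^5=|G|$, so the list is complete. All the basis functions can be evaluated in polynomial time.

**The algorithm.** By Lemma 2.1 it suffices to find a $\beta$-list for $\beta=\epsilon/(2L)$. If $q\le16/\beta^2$, list all of $B$. Otherwise the second kind has no coefficient of size $\beta$. The first kind consists of parities in the coordinates, which the KM algorithm handles.

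For the third kind, change variables on $t\ne0$ by

$$\xi=(x_2/t,\ x_1/t),\qquad\zeta=z+\operatorname{tr}(x_1x_2/t),$$

and put $(\xi,\zeta)=(x,z)$ on $t=0$. This bijection is efficiently computable in both directions. With the convention $1/0=0$, let

$$w_{\kappa,c,j}=(-1)^{\zeta+\langle\kappa,\xi\rangle+\langle j,u\rangle}\ \psi(\kappa_1\kappa_2/t+ct).$$

It agrees with $b_{\kappa,c,j}$ on $t\ne0$, and $\mathrm E|b_{\kappa,c,j}-w_{\kappa,c,j}|\le q^{-2}+q^{-1}\le\beta/2$. So $|(f,b_{\kappa,c,j})|\ge\beta$ implies $|(f,w_{\kappa,c,j})|\ge\beta/2$. By Cauchy–Schwarz it also implies

$$\mathop{\mathrm E}_t\Big(\mathop{\mathrm E}_{\zeta,\xi,u}\,f\cdot(-1)^{\zeta+\langle\kappa,\xi\rangle+\langle j,u\rangle}\Big)^2\ge\beta^2/4.$$

Order the variables with the bits of $t$ last. The left side is the squared weight of all parities that begin with the prefix $(1,\kappa,j)$. The KM search [14] lists, level by level, all prefixes whose weight exceeds a threshold. Stopping it just before the bits of $t$ therefore gives $O(\beta^{-2})$ candidates for $\kappa$.

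For each candidate, run the KM algorithm with threshold $\beta/2$ on the boolean function $f\cdot\psi(\kappa_1\kappa_2/t)$, in the new variables. This finds all the remaining indices $(c,j)$. We obtain a $\beta$-list of size $O(\beta^{-4})$. Every step uses only efficiently samplable two-point averages, and part 1 follows.

**The separation.** For $\kappa\in U$ and $c\in F$, let $h_{\kappa,c}$ equal $b_{\kappa,c,0}$ on $t\ne0$ and 1 on $t=0$. Since $\mathbf 1[t=0]=\mathrm E_{c'}\psi(c't)$,

$$h_{\kappa,c}=b_{\kappa,c,0}-\mathop{\mathrm E}_{c'}b_{\kappa,c+c',0}+\mathop{\mathrm E}_{c'}\psi(c't).$$

Thus $L_B(h_{\kappa,c})\le3$. Let $\mathcal H$ be the family of these functions.

Choose $a,a',w$ independently and uniformly from $K$, and let $g_1,\dots,g_4$ be the images under $\iota$ of $a,aw,a',a'w$. These four elements are uniform on $G$ and pairwise independent. Also,

$$\|A_{h\circ\iota}\|^2=\mathrm E\big[h(g_1)h(g_2)h(g_3)h(g_4)\big].$$

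Let $t_i$ be the $t$-coordinate of $g_i$. Except with probability at most $7/q$, all the $t_i$ are nonzero and $t_1\notin\{t_2,t_3,t_4\}$. Fix such a quadruple. Then

$$\prod_{i=1}^4h_{\kappa,c}(g_i)=\pm\,\psi\Big(c\sum_it_i+\kappa_1\kappa_2\sum_it_i^{-1}+\alpha_1\kappa_1+\alpha_2\kappa_2\Big),$$

where the sign and $\alpha_1,\alpha_2$ do not depend on $\kappa$ or $c$.

The two sums cannot both vanish. If they did, then $t_1+t_2=t_3+t_4\ne0$, and comparing reciprocals would give $t_1t_2=t_3t_4$. This forces $t_1\in\{t_3,t_4\}$. If the first sum is nonzero, the average over $c$ is 0. If the second is nonzero, the average over $\kappa$ has absolute value $1/q$. Therefore

$$\mathop{\mathrm E}_{h\in\mathcal H}\|A_{h\circ\iota}\|^2\le8/q.$$

By Markov's inequality, at least half of the family has $\|A_{h\circ\iota}\|^2\le16/q$. Part 2 of Lemma 3.1 completes the proof. □

# C Proof of Theorem 5.2

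We use three published results.

- A finite group whose irreducible representations are all monomial is solvable (Taketa, see [11]).
- A finite solvable group has Sylow subgroups $P_1,\dots,P_r$, one for each prime divisor of its order, with $G=P_1P_2\cdots P_r$ (Hall, see [11]).
- A primitive solvable permutation group of degree $N$ has order at most $N^{13/4}$ (Pálfy [17] and Wolf [20]).

**Lemma C.1** *Let a solvable group $G$ act transitively on $d$ points, and let $P_1,\dots,P_r$ be Sylow subgroups for distinct primes. If $o_i$ is the size of any orbit of $P_i$, then $\prod_io_i\le d^{13/4}$.*

**Proof** Take a maximal chain of invariant partitions, from the whole set down to single points. Each block at level $j-1$ splits into $N_j$ blocks at level $j$, where $\prod_jN_j=d$. Its stabilizer induces a primitive solvable group on them. By transitivity, the order $Q_j$ of this group depends only on $j$.

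Fix a point in the given orbit of $P_i$. Let $P_{i,j}$ be the stabilizer in $P_i$ of the block at level $j$ containing that point. Then $o_i=\prod_j[P_{i,j-1}:P_{i,j}]$. The $j$'th factor is a power of the $i$'th prime, and it divides $Q_j$. Since the primes are distinct, the product of the $j$'th factors over all $i$ also divides $Q_j$. Hence $\prod_io_i\le\prod_jQ_j\le d^{13/4}$. □

To prove the theorem, let $K=P_1\times\dots\times P_r$. This group is nilpotent. Identify it with $G$ by the bijection $(p_1,\dots,p_r)\mapsto p_1\cdots p_r$.

We claim that every $b\in B$ belonging to a representation $\rho$ of degree $d$ satisfies $L_{B'}(b)\le d^5$. Since $\rho$ is monomial and irreducible, $G$ permutes its $d$ coordinate lines transitively. Expand

$$\rho_{k,l}(p_1\cdots p_r)=\sum_{k=k_0,k_1,\dots,k_r=l}\ \prod_{i=1}^r\rho_{k_{i-1},k_i}(p_i).$$

A term is identically zero unless, for every $i$, the indices $k_{i-1}$ and $k_i$ lie in the same orbit of $P_i$. Let $o_i$ be the size of this orbit.

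Consider the random walk that starts at $k$ and, at step $i$, moves to a uniform point of its current $P_i$-orbit. By Lemma C.1 it follows each such sequence with probability $\prod_io_i^{-1}\ge d^{-13/4}$. So at most $d^{13/4}$ terms are nonzero.

Each term is a matrix entry of a representation of $K$, namely the tensor product of the representations of the $P_i$ on the spans of these orbits. Its degree is $\prod_io_i\le d^{13/4}$. The squares of the degrees of its distinct irreducible constituents sum to at most $d^{13/2}$. Hence the term lies in the span of at most $d^{13/2}$ members of $B'$. Altogether $b$ has at most $d^{39/4}$ nonzero coefficients in $B'$. Since $\|b\|=1$, Cauchy–Schwarz gives $L_{B'}(b)\le d^{39/8}\le d^5$, as claimed.

Finally, let $g$ be the part of the expansion of $f$ in $B$ whose coefficients have size at least $\epsilon/L$. Then $\|f-g\|^2\le\epsilon$. By Lemma 3.1, only degrees $d\le(L/\epsilon)^2$ occur in $g$. The claim now gives $L_{B'}(g)\le L\,(L/\epsilon)^{10}$. □
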